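# Limits On Sample Size Estimates From Correlation Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

Turmon and Fine proposed to predict the number of training samples a network needs from its *correlation volumes*, the sizes of the sets of weights whose errors are highly correlated with those of a given weight. We ask how good any such prediction can be. We work throughout with the Gaussian field that describes the normalized gap between training error and true error as the tolerance $\epsilon$ tends to zero.

When the volumes are the same around every weight, we find the best possible bound to leading order. The probability that the field exceeds a level $b$ is at most $e^{-b^2/2}$ divided by a geometric mean of smoothed volumes. For every volume profile, the resulting sample size is asymptotically attained by a parity network whose volumes at positive correlations are no smaller. For a perceptron with $d$ weights, spherical inputs and random labels, this best bound is $(2\pi+o(1))d/\epsilon^2$ at fixed confidence. Two large problems of this homogeneous kind with equal volumes can differ in sample size by a factor of 2.87, and by at most $4+o(1)$.

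When the volumes vary with the weight, no prediction of the order is possible. For a suitable measure on the weights, volumes that agree to any prescribed relative accuracy are compatible with sample sizes of order $1/\epsilon^2$ and $v/\epsilon^2$, where $v$ bounds the VC dimension. As a by-product we find the exponential order of Pickands' constant $H_\alpha$ as $\alpha\to0$.

## 1 Introduction

### 1.1 Background

Distribution-free bounds ask for many more training samples than practitioners use. To obtain realistic constants, Turmon and Fine [19] replace the gap between training error and true error by a Gaussian field on weight space and apply the Poisson clumping heuristic [2]. The probability of a large gap somewhere becomes the probability of a large gap at one weight, divided by a clump size. They estimate the clump size from the correlation volume, which they put forward as a data-dependent counterpart of the Vapnik-Chervonenkis (VC) dimension.

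Several steps of that argument are heuristic, and one might hope to repair them, or to do better by using the volumes at many correlations at once. We study the limit of all such improvements. Our main result is a bound valid for all homogeneous problems (theorem 1), together with networks that attain it for each volume profile (theorem 2). We then measure how far apart two problems with the same volumes can be (theorems 3 and 4).

### 1.2 Problem Setup

A network $\eta(x;w)$, $w\in\mathcal W$, has loss $(y-\eta(x;w))^2$, with mean $\mathcal E(w)$ and standard deviation $\sigma(w)>0$. Its average loss on $n$ independent samples is $\nu_{\mathcal T}(w)$. Let $\rho(w,w')$ be the correlation of the losses at $w$ and $w'$, assumed measurable. Let $Z$ be a separable centered Gaussian field with covariance $\rho$. For $0<\delta\le1/2$ put

$$b_Z(\delta)=\inf\{b:\ P(\sup_w Z(w)>b)\le\delta\}.$$

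Let $n(\epsilon,\delta)$ be the sample size beyond which $\sup_w|\nu_{\mathcal T}(w)-\mathcal E(w)|/\sigma(w)\le\epsilon$ with probability at least $1-\delta$. Whenever the functional central limit theorem holds, as it does in all our examples,

$$b_Z(\delta)^2\le\lim_{\epsilon\to0}\epsilon^2n(\epsilon,\delta)\le b_Z(\delta/2)^2. \tag{1}$$

All statements about sample size refer to this limit. Gaussian concentration gives

$$|b_Z(\delta)-E\sup Z|\le\sqrt{2\log(1/\delta)}. \tag{2}$$

Volume is measured by a probability measure $\theta$ on $\mathcal W$:

$$V(w,r)=\theta\{w':\ 1-\rho(w,w')\le r\}.$$

The correlation volume $V_\gamma(w)$ of [19], divided by the total volume, is $V(w,2\gamma^2/(1+\gamma^2))$. The range $\gamma<1$ used there is the range $r<1$ of positive correlations.

A problem is *homogeneous* if $V(w,r)=V(r)$ for all $w$ and $r$. No group of symmetries is required. Since $\iint\rho\,d\theta\,d\theta\ge0$, the function $V$ is then a distribution function on $[0,2]$ with mean at most one. We call any such function a *profile*, and define

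$$B(s)=\int e^{-s^2r/2}\,dV(r),\qquad K(s)=-\log B(s),\qquad J=\int_0^\infty\frac{K(s)}{s^2}\,ds .$$

The smoothed volume $B(s)$ resembles the mean bundle size of [19] at level $s$. The role of the clump size will be played by its geometric mean over all higher levels,

$$\mathcal C(t)=\exp\int_0^1\log B(t/u)\,du=\exp\Big(-t\int_t^\infty\frac{K(s)}{s^2}\,ds\Big).$$

The corresponding critical level is

$$b_V(\delta)=\inf_{t>0}\Big\{\frac t2+\int_t^\infty\frac{K(s)}{s^2}\,ds+\frac1t\log\frac1\delta\Big\}. \tag{3}$$

Jensen's inequality gives $0\le K(s)\le s^2/2$, and therefore

$$\max\{J,\sqrt{2\log(1/\delta)}\}\le b_V(\delta)\le J+\sqrt{2\log(1/\delta)}. \tag{4}$$

Replacing $t$ by $t+1$ in (3) shows that $b_V(\delta/2)\le b_V(\delta)+2$. Thus the halving of $\delta$ in (1) does not affect leading terms.

## 2 Known Results

For classifiers of VC dimension $v$, the unnormalized gap is controlled by $O(v/\epsilon^2)$ samples [17]. Turmon and Fine prove a lower bound on the exceedance probability in terms of bundle size. Treating it as an approximation, they arrive at the heuristic estimate [19, eq. (35)]

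$$P(\sup Z\ge b)\le\frac{\bar\Phi(b)}{\bar\Phi(b\gamma)}\int V_\gamma(w)^{-1}dw, \tag{5}$$

where $\bar\Phi$ is the standard normal tail.

For stationary fields, the theorems of Dudley and Fernique [6] show that volumes determine $E\sup Z$ up to universal factors. These factors are much too large to settle the constant in front of $d/\epsilon^2$. Liu [12] gave a rate-distortion form of the theory. Zadik [20] compared $E\sup Z$ with an integral of the estimation error in a Gaussian channel, and further comparisons of this kind, with explicit or sharp constants, appear in [21, 22]. Our lemma 1 is a bound of the same type.

The channel quantities in those comparisons are not functions of the volumes. One can pass to volumes with the pairwise bounds of Kolchinsky and Tracey [9], which put the mutual information under $\theta$ between $K(s/\sqrt2)$ and $K(\sqrt2s)$. The upper bound loses a factor of two in sample size, and lemma 2 removes this loss.

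Our extremal examples are modeled on Derrida's generalized random energy model, whose maximum is governed by a convex hull [3] and can be analyzed by greedy search [1]. What we add is that these hierarchical fields are asymptotically extremal among all homogeneous fields with given volumes, uniformly in the profile and the confidence. We use the inequalities of Slepian, Sudakov and Sudakov-Fernique without further comment; see [11].

## 3 Perceptron Example

If $\eta$ takes values in $\{0,1\}$ and $y$ is a fair coin independent of $x$, then $\sigma=1/2$ and

$$\rho(w,w')=E(-1)^{\eta(x;w)+\eta(x;w')}. \tag{6}$$

Take $\eta(x;w)=1_{[0,\infty)}(w^Tx)$, with both $x$ and $\theta$ uniform on the unit sphere of $R^d$, $d\ge2$. Then $1-\rho=2\vartheta/\pi$, where the angle $\vartheta$ between the weights has density proportional to $\sin^{d-2}\vartheta$. The problem is homogeneous, and $V$ is convex on $[0,1]$.

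With $a=s^2/\pi$ we have $B(s)=Ee^{-a\vartheta}$. Two integrations by parts show that raising $d$ by two divides this by $1+a^2/d^2$. Since $\vartheta\to\pi/2$ as the dimension grows,

$$K(s)=\frac{\pi a}2-\sum_{j\ge0}g(d+2j),\qquad g(u)=\log(1+a^2/u^2).$$

The function $g$ decreases and has integral $\pi a$, so

$$\tfrac12\int_0^{d-2}g\le K(s)\le\tfrac12\int_0^dg.$$

Also $\int_0^\infty\log(1+s^4/(\pi u)^2)s^{-2}ds=\sqrt{2\pi/u}$. Hence

$$\sqrt{2\pi(d-2)}\le J\le\sqrt{2\pi d}. \tag{7}$$

Theorems 1 and 2 will show that, at fixed confidence,

$$n_c=(2\pi+o(1))\,d/\epsilon^2 \tag{8}$$

samples suffice, and that no smaller constant can be deduced from these volumes. For comparison, the simulation in [19], with a different data distribution, suggested $5.4d/\epsilon^2$.

This example also shows that (5) is not a valid bound. Choose $\gamma$ to correspond to $\cos\vartheta=d^{-1/2}$. The relative volume tends to $\bar\Phi(1)$, and $1-\gamma^2$ is of order $d^{-1/2}$. Since $\bar\Phi(b)/\bar\Phi(b\gamma)\le e^{-(1-\gamma^2)b^2/2}$, the right side of (5) tends to zero at $b^2=d^{3/4}$. The left side tends to one, by concentration, (7) and theorem 3 below.

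## 4 An Upper Bound via the Geometric Mean

We first restrict $Z$ to a finite set of weights. There we write $Z(w)=\langle z_w,G\rangle$, where the $z_w$ are unit vectors in $R^m$ and $G$ has the standard normal law $\Gamma$. For a law $\mu$ on this finite set, let $W\sim\mu$ be independent of $G$ and define the mutual information

$$I_\mu(s)=I(W;\,sz_W+G).$$

We use Talagrand's transportation inequality [18]: an optimal quadratic coupling of $Y\sim Q$ and $G\sim\Gamma$ satisfies $\frac12E|Y-G|^2\le D(Q\|\Gamma)$, where $D$ is relative entropy.

**Lemma 1 (Exponential moment)** *For each $t>0$ there is a law $\mu$ such that*

$$\log Ee^{t\max Z}\le\frac{t^2}2+\int_0^1I_\mu(t/u)\,du .$$

*Proof.* Let $Q$ have density proportional to $\exp(t\max_w\langle z_w,y\rangle)$ with respect to $\Gamma$. Let $Y\sim Q$, put $D=D(Q\|\Gamma)$, and let $\mu$ be the law of a maximizer of $\langle z_w,Y\rangle$. Define

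$$\Psi(u)=\max E\langle tz_W+uG,\,Y\rangle,$$

where the maximum is over couplings of $(W,G)\sim\mu\times\Gamma$ with $Y\sim Q$. This function is convex and Lipschitz. It satisfies

$$\Psi(0)\ge tE\max_w\langle z_w,Y\rangle=\log Ee^{t\max Z}+D,\qquad \Psi(1)\le\tfrac12(t^2+m+E|Y|^2). \tag{9}$$

Fix $u>0$. The objective involves $(W,G)$ only through $tz_W+uG$. We can therefore choose an optimal coupling in which $W\to tz_W+uG\to Y$ is a Markov chain, so that $I(W;Y)\le I_\mu(t/u)$.

Given $W=w$, the pair $(G,Y)$ must be an optimal quadratic coupling of its marginals. Otherwise we could increase the objective without changing the laws of $(W,G)$ and $(W,Y)$. Talagrand's inequality, applied conditionally, gives

$$\tfrac12E|Y-G|^2\le D+I(W;Y)\le D+I_\mu(t/u).$$

Now $E\langle G,Y\rangle$ is a subgradient of $\Psi$ at $u$. Thus for almost every $u$,

$$\Psi'(u)\ge\tfrac12(m+E|Y|^2)-D-I_\mu(t/u).$$

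Integrate over $[0,1]$ and use (9). ∎

The law $\mu$ need not resemble $\theta$. To compare them we use the positive semidefinite kernel

$$k_s(w,w')=e^{-s^2(1-\rho(w,w'))/2}=e^{-s^2|z_w-z_{w'}|^2/4},$$

balanced in the manner of Sinkhorn [16]. On the support of $\mu$ there is a unique function $\phi$ with

$$\sum_{w'}e^{\phi(w)+\phi(w')}k_s(w,w')\mu(w')=1\quad\text{for every }w. \tag{10}$$

Indeed, (10) characterizes the minimizer of the strictly convex, coercive function

$$\tfrac12\sum_{w,w'}e^{\phi(w)+\phi(w')}k_s(w,w')\mu(w)\mu(w')-E_\mu\phi.$$

The next proof combines stochastic localization [5] with the linearization of (10), which is studied in [10].

**Lemma 2 (Balanced kernel)** *For every $\mu$ and $s$, we have $I_\mu(s)\le2E_\mu\phi$.*

*Proof.* Work on the support of $\mu$, put $\tau=s^2$, and write $L(\mu,\tau)=2E_\mu\phi$. The summands in (10) form a Markov matrix $\Pi$. It is self-adjoint and positive semidefinite on $L^2(\mu)$, so its spectrum lies in $[0,1]$.

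The Jacobian of (10) in $\phi$ is $1+\Pi$, which is invertible. Hence $L$ is smooth for $\mu$ in the open simplex. Also $L(\mu,0)=0$, and $e^{-\tau}\le k_s\le1$ implies $|\phi|\le\tau$.

Differentiate (10) along $\mu(1+\xi h)$, where $E_\mu h=0$. This gives $\dot\phi+\Pi(\dot\phi+h)=0$, and averaging shows that $E_\mu\dot\phi=0$. So at every $\mu$, the derivative of $L$ in a direction $\dot\mu$ of total mass zero is $2\sum\dot\mu\,\phi$. Differentiating again,

$$\partial_\xi^2L=-2\langle h,\Pi(1+\Pi)^{-1}h\rangle_\mu .$$

Let $h_1,\dots,h_m$ be the coordinates of $z_w-E_\mu z$. Differentiating (10) in $\tau$ and averaging gives

$$\partial_\tau L=\tfrac14\sum_{w,w'}\mu(w)\Pi(w,w')|z_w-z_{w'}|^2=\tfrac12\sum_i\langle h_i,(1-\Pi)h_i\rangle_\mu .$$

For the Shannon entropy we have $\partial_\xi^2\mathrm{Ent}=-\langle h,h\rangle_\mu$.

Now observe a Brownian motion with drift $z_W$, and let $\mu_a$ be the posterior law of $W$ at time $a$. It stays in the open simplex and obeys the filtering equation

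$$d\mu_a(w)=\mu_a(w)\langle z_w-E_{\mu_a}z,\,d\beta_a\rangle$$

for a standard Brownian motion $\beta$. By Itô's formula, the process $\mathrm{Ent}(\mu_a)-L(\mu_a,\tau-a)$ has drift

$$\sum_i\Big\langle h_i,\Big[-\frac12+\frac{\Pi}{1+\Pi}+\frac{1-\Pi}2\Big]h_i\Big\rangle_{\mu_a}=\sum_i\Big\langle h_i,\frac{\Pi(1-\Pi)}{2(1+\Pi)}h_i\Big\rangle_{\mu_a}\ge0,$$

with $h_i$ and $\Pi$ evaluated at $(\mu_a,\tau-a)$. The process is bounded, so it is a submartingale. Comparing times $0$ and $\tau$ yields

$$I_\mu(s)=\mathrm{Ent}(\mu)-E\,\mathrm{Ent}(\mu_\tau)\le L(\mu,\tau).\qquad∎$$

Together the lemmas give a rigorous counterpart of the clumping formula.

**Theorem 1** *For a homogeneous problem with $J<\infty$, and all $t,b>0$,*

$$Ee^{t\sup Z}\le\frac{e^{t^2/2}}{\mathcal C(t)},\qquad P(\sup Z\ge b)\le\frac{e^{-b^2/2}}{\mathcal C(b)} .$$

*Moreover $b_Z(\delta)\le b_V(\delta)$ and $E\sup Z\le J$.*

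*Proof.* Write $\langle\cdot,\cdot\rangle_s$ for the positive semidefinite form that $k_s$ defines on measures. For a finitely supported $\mu$, let $\tilde\mu=e^\phi\mu$. By (10) and homogeneity,

$$\langle\tilde\mu,\tilde\mu\rangle_s=1,\qquad\langle\theta,\theta\rangle_s=B(s),\qquad\langle\tilde\mu,\theta\rangle_s=B(s)\,E_\mu e^\phi .$$

The Cauchy-Schwarz inequality gives $(E_\mu e^\phi)^2\le1/B(s)$. Lemma 2 and Jensen's inequality then give $I_\mu(s)\le K(s)$ for every $\mu$.

The first assertion follows from lemma 1 and monotone convergence over finite sets. Markov's inequality gives the second with $t=b$, and the third on optimizing $t$. For the last, use $tE\sup Z\le\log Ee^{t\sup Z}$ and let $t\to0$. ∎

*Remark 1.* Without homogeneity, put $B_w(s)=\int k_s(w,w')\,\theta(dw')$. The same proof applies with $B(s)$ replaced by $(\inf_wB_w(s))^2/\int B_w(s)\,\theta(dw)$.

## 5 Lower Bounds via Trees of Weights

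Fix a profile $V$ with $J<\infty$, and define

$$f(a)=\min\{1,\ \inf\{r\ge0:V(r)\ge a\}\},\qquad 0\le a\le1 .$$

For $r<1$ we have $f(a)\le r$ exactly when $a\le V(r)$. Finiteness of $J$ forces $V(r)>0$ for $r>0$, so $f(a)\to0$ as $a\to0$.

An *$N$-ary tree of depth $h$* is a family of weights indexed by $\{0,\dots,N-1\}^h$ such that

$$1-\rho\ge f((2N)^{-j})$$

whenever two indices first differ in position $j$. Any field that contains a suitable tree nearly reaches the level (3).

**Lemma 3 (Trees)** *There is an absolute constant $C$ with the following property. Given $V$ and $\delta\le1/2$, there are a power of two $N$ and a depth $h$ such that every unit-variance field containing an $N$-ary tree of depth $h$ satisfies*

$$b_Z(\delta)\ge b_V(\delta)-C\sqrt{b_V(\delta)}. \tag{11}$$

*Proof.* Let $N\ge2$ and $\ell=\log 2N$. Put $r_0=1$ and $r_j=f(e^{-j\ell})$ for $j\ge1$. Then

$$K(s)\le j\ell+s^2r_j/2\qquad\text{for all }j.$$

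If $r_j<1$ this follows from $V(r_j)\ge e^{-j\ell}$. If $r_j=1$ it follows from $K(s)\le s^2/2$.

Let $(U_j)$ be the greatest convex minorant of $(r_j)$, and let $\Delta_j=U_j-U_{j+1}$. Since $U_0=1$ and $U_j\to0$, the $\Delta_j$ are nonnegative and nonincreasing, and they sum to one. The affine sequence $2(K(s)-j\ell)/s^2$ lies below $(r_j)$, hence below $(U_j)$. Therefore

$$K(s)\le\min_j\,(j\ell+s^2U_j/2)=\sum_{j\ge0}\min(\ell,s^2\Delta_j/2).$$

Choose $t$ so that the numbers $\kappa_j=(t^2\Delta_j/2-\ell)_+$ sum to $\log(1/\delta)$, and put $x_j=\sqrt{2(\ell+\kappa_j)}$. Substituting this $t$ in (3) gives

$$b_V(\delta)\le\sum_j\Big[\frac{t\Delta_j}2+\int_t^\infty\frac{\min(\ell,s^2\Delta_j/2)}{s^2}\,ds+\frac{\kappa_j}t\Big]=\sum_j\sqrt{\Delta_j}\,x_j . \tag{12}$$

Here the bracket equals $t\Delta_j$ when $\kappa_j>0$, and $\sqrt{2\ell\Delta_j}$ when $\kappa_j=0$.

We next show that the field nearly attains this sum. Attach an independent standard normal variable to every string of length at most $h$, including the empty one, and set

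$$Y(i)=\sum_{j=0}^{h-1}\sqrt{\Delta_j}\,g_{i_1\dots i_j}+\sqrt{U_h}\,g_{i_1\dots i_h}.$$

This field has unit variance. Indices that first differ in position $j$ have correlation $1-U_j\ge1-r_j$, which is at least their correlation under $Z$. By Slepian's inequality, $\sup Z$ is stochastically larger than $\max Y$. Choosing $i_1,\dots,i_{h-1}$ greedily gives

$$\max Y\ge\sum_{j<h}\sqrt{\Delta_j}\,M_j+\sqrt{U_h}\,g . \tag{13}$$

The variables on the right are independent. Both $M_0$ and $g$ are standard normal, and each other $M_j$ is a maximum of $N$ standard normals. All have variance at most one.

There is an absolute constant $c\ge2$ such that, for $j\ge1$ and $\kappa\ge2$,

$$EM_j\ge\sqrt{2(\ell+2)}-c,\qquad P\big(M_j\ge\sqrt{2(\ell+\kappa)}-c\big)\ge e^{1-\kappa}. \tag{14}$$

The first is the usual estimate of a normal maximum. For the second, take $c$ so large that $\bar\Phi(x-c)\ge\min(1/2,12e^{-x^2/2})$ for $x\ge0$, and use $1-(1-p)^N\ge(1-e^{-1})\min(1,Np)$. Both estimates hold for $M_0$ with $c+\sqrt{2\ell}$ in place of $c$.

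Apply the second estimate to the terms of (13) with $\kappa_j\ge2$. For the sum of the remaining terms use the first estimate and Chebyshev's inequality: this sum exceeds its mean minus two with probability at least $3/4$. The joint probability is at least $3/4$ if there is no term of the first kind, and at least $\frac34e\delta$ otherwise. In both cases it exceeds $\delta$. Since $x_j\ge\sqrt{2\ell}$, we obtain

$$b_Z(\delta)\ge\Big(1-\frac c{\sqrt{2\ell}}\Big)\sum_{j<h}\sqrt{\Delta_j}\,x_j-\sqrt{2\ell}-2 .$$

Take the least power of two $N$ with $\ell\ge b_V(\delta)+c^2$. By (12), we can then take $h$ so that the sum is at least $b_V(\delta)-1$. As $b_V(\delta)>1$ by (4), this proves (11). ∎

It remains to build networks that have the prescribed volumes and contain these trees.

**Theorem 2** *Let $V$ be a profile with $J<\infty$, and let $\delta\le1/2$.*

*(a) For all sufficiently large $d$, consider the parity classifier $\eta(x;w)=w^Tx \bmod 2$, with $\theta$ uniform on $\{0,1\}^d$. There is a data distribution for which the problem is homogeneous, (11) holds, and its profile $V'$ satisfies*

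$$V(r)\le V'(r)\le\max\{2V(r),2^{-d}\}\qquad(0\le r<1).$$

*(b) Suppose also that $V(0)=0$ and $V$ is convex on $[0,1)$. Then there is a homogeneous regression problem with one weight for which (11) holds and $V'(r)=V(r)$ for all $r<1$.*

*Proof.* (a) Let $y$ be an independent fair coin. Draw $R\in\{0,\dots,d\}$ with $P(R\ge k)=f(2^{-k})$ for $1\le k\le d$. Let the first $R$ bits of $x$ be fair coins and the rest zero. If $w$ and $w'$ first differ in bit $k$, then (6) gives

$$1-\rho(w,w')=f(2^{-k}).$$

Given $r<1$, let $k\ge1$ be least with $2^{-k}\le V(r)$. If $k\le d$ then $V'(r)=2^{1-k}$. If there is no such $k\le d$ then $V'(r)=2^{-d}$. This proves the volume bounds.

Group the bits into blocks of length $\log_2N$. Weights that first differ in block $j$ have $1-\rho\ge f(N^{-j})$. We thus obtain the tree of lemma 3 once $d\ge h\log_2N$.

(b) Let $\mathcal W=[0,2)$, viewed as a circle with uniform $\theta$, and let $a\in[0,1]$ denote arc distance. The hypotheses make $1-f$ continuous and convex, decreasing from one to zero. It is therefore a mixture of the triangles $(1-a/A)_+$ with $0<A\le1$, as in Pólya's criterion. Each triangle is positive semidefinite on the circle, being the normalized overlap of two arcs of length $A$. Hence

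$$1-f(a)=E\cos(\pi x_1a)$$

for some integer-valued random variable $x_1$.

Let $x_2$ be independent and uniform on $[0,2\pi]$. Take $y=0$ and $\eta(x;w)=\cos(\pi x_1w/2+x_2)$. The loss is $\frac12+\frac12\cos(\pi x_1w+2x_2)$, so $\rho=1-f(a)$. An arc of radius $a$ has measure $a$, and so $V'(r)=V(r)$ for $r<1$. The Gaussian field is bounded by theorem 1, and the central limit theorem for random Fourier series [13] applies.

The points

$$\sum_{j=1}^h2i_j(2N)^{-j},\qquad i_j\in\{0,\dots,N-1\},$$

lie in $[0,1]$. Two of them that first differ in position $j$ are at least $(2N)^{-j}$ apart. They form a tree for every $N$ and $h$. ∎

*Remark 2.* Consider any upper bound on $b_Z(\delta)$ that is valid for homogeneous problems and uses only the volumes with $\gamma<1$. By (b), it is at least $b_V-C\sqrt{b_V}$ at every profile covered there. By (a), the same holds at every profile with $J<\infty$, provided the bound does not grow when the volumes grow. In this sense $b_V(\delta)^2/\epsilon^2$ is the best sample size bound, with relative error $O(b_V^{-1/2})$. With (4) and (7) this proves the claims made for (8).

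## 6 Problems With the Same Volumes

A best upper bound may still be pessimistic for a particular problem. For homogeneous problems the loss is a small constant, which cannot be removed.

**Theorem 3** *Every homogeneous problem satisfies $J/2\le E\sup Z\le J$.*

*There are also pairs of homogeneous regression problems, indexed by $d$, with identical volumes for all $\gamma<1$, whose fields $Z_d,Z_d'$ satisfy, for each fixed $\delta$,*

$$\liminf_{d\to\infty}\frac{b_{Z'_d}(\delta)^2}{b_{Z_d}(\delta)^2}\ge\Big(\int_0^1\sqrt{\frac{2q}{1-q^2}}\,dq\Big)^2=2.871\ldots$$

*Proof.* The upper bound is in theorem 1. For the lower bound we follow Zadik [20].

Take a law $\mu$ on a finite set of weights with distinct vectors $z_w$. Let $\hat W$ be the maximum likelihood estimate of $W$ from $sz_W+G$, and put $e(s)=E|z_W-z_{\hat W}|^2$. Proposition 2.3 of [20] states that

$$\int_0^\infty e(s)\,ds=2E\max Z.$$

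By [7], $I_\mu'(s)$ is $s$ times the minimum mean-square error, so $I_\mu'(s)\le se(s)$. Consequently $\int I_\mu(s)s^{-2}ds\le\int e(s)\,ds$.

Let $K_\mu(s)=-\log\max_w\sum_{w'}k_s(w,w')\mu(w')$. The Gibbs variational inequality, applied conditionally on $\hat W$, gives

$$K_\mu(2s)\le I(W;\hat W)+s^2e(s)\le I_\mu(s)+s^2e(s).$$

Dividing by $s^2$ and integrating, we find $\int K_\mu(s)s^{-2}ds\le2E\sup Z$.

If $E\sup Z<\infty$, the weight space is totally bounded in the $L^2$ metric of $Z$. Let $\mu$ be the image of $\theta$ on finer and finer finite nets. Then $K_\mu(s)\to K(s)$ for each $s$, and Fatou's lemma gives $J\le2E\sup Z$.

For the example, let $x$ and $\theta$ be uniform on the unit sphere of $R^d$, $d\ge3$. Take $y=0$ and $\eta(x;w)=\sqrt{2+w^Tx}$. Then $Z_d(w)=\langle w,G\rangle$, so $E\sup Z_d\le\sqrt d$. The profile has density proportional to $(r(2-r))^{(d-3)/2}$ and is convex on $[0,1]$. Let $Z_d'$ be the field supplied by theorem 2(b).

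By Laplace's method,

$$\frac{K(t\sqrt d)}d\to k(t)=\min_{0\le q<1}\Big\{\frac{t^2(1-q)}2-\frac12\log(1-q^2)\Big\}.$$

The minimizer $q(t)$ solves $t^2=2q/(1-q^2)$, and $k'(t)=t(1-q(t))$. Fatou's lemma and integration by parts give

$$\liminf\frac J{\sqrt d}\ge\int_0^\infty(1-q(t))\,dt=\int_0^1\sqrt{\frac{2q}{1-q^2}}\,dq .$$

Now apply (2), (4) and (11). ∎

*Remark 3.* Moving the mass of $V$ on $(1,2]$ to the point $1$ changes $K(s)$ by at most $\min(\log2,s^2/2)$, because $B(s)\ge e^{-s^2/2}$. So the volumes with $\gamma<1$ determine $J$ to within $\sqrt{2\log2}$. At fixed confidence, as $J\to\infty$, they therefore determine the sample size to within a factor $4+o(1)$.

The formula (5) allows the volumes to vary with $w$. In that generality they do not reveal even the order of the sample size.

**Theorem 4** *There is an absolute $c>0$ with the following property. For each integer $v\ge3$ there are a classifier architecture of VC dimension at most $v$ and two data distributions, with fields $Z_1$ and $Z_2$, such that*

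$$E\sup Z_1\ge c\sqrt v,\qquad E\sup Z_2\le2 .$$

*For each $\xi>0$ there is a measure $\theta$ of full support for which*

$$V_1(w,r)\le V_2(w,r)\le(1+\xi)V_1(w,r)\qquad\text{for all }w\text{ and }r .$$

*Proof.* Let $N=2^{\lfloor(v-1)/2\rfloor}$ and $\lambda=1-1/N$. The input is an array of bits $x_{ij}$, with $1\le i\le N$ and $0\le j\le N$. A weight is a position $(i,k)$ in the array, and

$$\eta(x;(i,k))=x_{i0}+\dots+x_{ik}\bmod2 .$$

There are $N(N+1)\le2^v$ networks, which bounds the VC dimension.

In both problems $y$ is an independent fair coin, $E(-1)^{x_{i0}}=\sqrt\lambda$, and $E(-1)^{x_{ij}}=\lambda$ for $j\ge1$. In the first problem all bits are independent. In the second, each column $j\ge1$ repeats a single bit, and these bits and the $x_{i0}$ are independent. By (6), the correlations between $(i,k)$ and $(i',k')$ are $\lambda^{m_1}$ and $\lambda^{m_2}$, where

$$m_1=m_2=|k-k'|\quad(i=i'),\qquad m_1=k+k'+1,\quad m_2=|k-k'|+1\quad(i\ne i').$$

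In the first problem the $N$ weights $(i,N)$ have pairwise correlation at most $e^{-2}$. Hence $E\sup Z_1\ge c\sqrt v$.

In the second, the squared increments are at most $2m_2/N$. These are the squared increments of $\sqrt{2/N}\,S_k+g_i/\sqrt N$, where $S$ is a standard Gaussian random walk and the $g_i$ are independent standard normals. Hence

$$E\sup Z_2\le2/\sqrt\pi+\sqrt{2(\log N)/N}<2 .$$

Finally, give $(i,k)$ mass proportional to $\beta^k$, with $0<\beta<1$. For an integer $j\ge0$, compare the balls $\{m_1\le j\}\subseteq\{m_2\le j\}$ about $(i,k)$. If $j\le k$, both contain $(i,k-j)$, and all their other points lie in later columns. If $j>k$, both contain all of column zero. In either case the ratio of their masses is at most $1+N\beta/(1-\beta)$. Take $\beta$ small enough. ∎

*Remark 4.* At fixed confidence and for large $v$, these sample sizes have orders $v/\epsilon^2$ and $1/\epsilon^2$. By [17], this is the largest possible gap for random labels. The bundle size estimates of [19] are positive mixtures of volumes, so they too agree within $1+\xi$ at every weight and level. The measure $\theta$ is very uneven. It becomes Lebesgue measure if each network is encoded by a subinterval of $[0,1]$ of the corresponding length.

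## 7 Clump Size for Very Rough Processes

The simulation in [19] assumes that volumes follow a power law, with an exponent set by a roughness index $\alpha$. In one dimension, the true clump size at high levels is $b^{-2/\alpha}/H_\alpha$, where $H_\alpha$ is Pickands' constant [14]. Precisely, suppose a stationary Gaussian process has $1-\rho(a)\sim|a|^\alpha$ at zero and $\rho<1$ on $(0,T]$. Then

$$P(\sup_{[0,T]}Z>b)\sim TH_\alpha b^{2/\alpha}\bar\Phi(b)\qquad(b\to\infty). \tag{15}$$

The best earlier results we know for small $\alpha$ are those of Shao [15] and Harper [8]. They show that $(\Gamma(1+1/\alpha)H_\alpha)^\alpha$ is bounded and has lower limit at least $1.1527$. Our bounds identify the limit. In particular, $\mathcal C$ has the right exponential order for a classical process.

**Corollary** *For $0<\alpha\le1$,*

$$H_\alpha\le\frac{(e^2/2)^{1/\alpha}}{2\,\Gamma(1+1/\alpha)},\qquad\text{and}\qquad\lim_{\alpha\to0}\big(\Gamma(1+1/\alpha)H_\alpha\big)^\alpha=\frac{e^2}2 .$$

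*Proof.* Put $p=1/\alpha$ and $V(r)=r^p$ on $[0,1]$. The circle field of theorem 2(b) has $\rho=1-a^\alpha$ and exactly this profile. As $t\to\infty$,

$$B(t)\sim\Gamma(1+p)(2/t^2)^p,\qquad\mathcal C(t)\sim e^{-2p}B(t).$$

Integrating (15) against $te^{tb}\,db$ over $|b-t|\le\sqrt t$ gives, for each $T<2$,

$$Ee^{t\sup Z}\ge(T-o(1))H_\alpha t^{2p}e^{t^2/2}.$$

Theorem 1 now yields the upper bound.

For the lower bound, let $X$ be fractional Brownian motion on the line, with $X(0)=0$ and $E(X(u)-X(u'))^2=2|u-u'|^\alpha$. Put $Y(u)=X(u)-|u|^\alpha$. Dieker and Yakir [4] proved that $H_\alpha=E[e^{\sup Y}/\int e^Y]$. By Jensen's inequality,

$$\log H_\alpha\ge E\sup Y-E\log\int e^Y. \tag{16}$$

We estimate both terms as $p\to\infty$.

Laplace's method gives $K(t\sqrt p)/p\to\min_{0<r\le1}(t^2r/2-\log r)$. As in theorem 3,

$$\liminf J/\sqrt p\ge\int_0^\infty\min(1,2/t^2)\,dt=2\sqrt2.$$

On $[0,1]$, which contains the trees, $X$ has the same increments as the circle field. Lemma 3 and (2) therefore give $E\sup_{[0,1]}X\ge(2-o(1))\sqrt{2p}$. Rescaling to $[0,(2p)^p]$,

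$$E\sup Y\ge\sqrt{2p}\,E\sup_{[0,1]}X-2p\ge(2-o(1))p .$$

Now fix $0<\xi<1/4$, and let $A_k$ be the average of $X$ over $[-k^p,k^p]$. For $u$ in this interval, and $U,U'$ independent and uniform on it,

$$\mathrm{Var}(X(u)-A_k)=2E|u-U|^\alpha-E|U-U'|^\alpha\le2^\alpha k\Big(2-\frac2{(1+\alpha)(2+\alpha)}\Big).$$

For small $\alpha$ this is at most $(1+2\xi)k$. Taking $u=0$ shows that $S=\sum_{k\ge1}(A_k-\xi k)_+$ has mean bounded in terms of $\xi$ alone.

Where $k-1\le|u|^\alpha<k$, we have $Y(u)\le S+X(u)-A_k+1-(1-\xi)k$. Jensen's inequality gives

$$E\log\int e^Y\le ES+\log\sum_{k\ge1}2k^pe^{1-(1/2-2\xi)k}=p\log\frac{p}{e(1/2-2\xi)}+o(p).$$

Insert both estimates in (16), use Stirling's formula, and let $\xi\to0$. ∎

## 8 Summary and Conclusions

We have examined how much correlation volumes can say about sample size in the Gaussian limit. For homogeneous problems the clumping formula has a rigorous form,

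$$P(\sup Z\ge b)\le e^{-b^2/2}/\mathcal C(b),$$

in which the clump size is a geometric mean of smoothed volumes over all levels above $b$. The associated sample size $b_V(\delta)^2/\epsilon^2$ is the best obtainable from volumes, in the sense of remark 2. For the spherical perceptron with random labels it is $(2\pi+o(1))d/\epsilon^2$.

Volumes cannot give the exact constant for an individual problem. Among large homogeneous problems at fixed confidence, the greatest ratio of sample sizes compatible with equal volumes lies between 2.87 and 4. We have not determined this ratio, and we conjecture that the example of theorem 3 is extremal. Without homogeneity the ratio can be of the order of the VC dimension, even when the volumes agree to any prescribed relative accuracy. A generally valid estimate of sample size must therefore use more information about the field, or make some assumption about how evenly volume is spread over the weights.
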